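# Cover Traffic Against a Secret Inspection Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Two exact readings of a conserved inventory reveal the number of withdrawals between them. We ask how many additional withdrawals protect each person's entire history over $T$ batches when an auditor takes $k$ readings, at times fixed in advance and hidden from the mechanism. Assume $0<\epsilon\le1$ and $0<\delta\le(\epsilon/100)^2$, and write $\ell=\ln(1/\delta)$ and $n=\log_2(2T/k)$. For $k\le2$, the optimal cover per batch under $(\epsilon,\delta)$-differential privacy has the same order as in a single batch. For $3\le k\le T$ and a population of at least a sufficiently large constant times $kn\ell/\epsilon$, it is $\Theta(\sqrt{kn})$ at fixed $\epsilon$ and $\delta$. If in addition $T\ge k^\ell$ or $k\ge\ell^{10}$, it is within absolute constant factors of

$$\epsilon^{-1}\sqrt{k\,\min(k,\ell)\;n\,\min(\ell,\log_kT)}.$$

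The lower bound applies to the mean cover of every mechanism on its worst input. The upper bound holds in every batch with probability one, for a mechanism that never looks at demand.

**CCS Concepts:** • Security and privacy → Privacy-preserving protocols.

**Keywords:** differential privacy, cover traffic, one-sided noise, covert observation, lower bounds

## 1 Introduction

A stock level can be read without the knowledge of the person who keeps it. The same is true of a byte counter or a sequence of invoice numbers. These quantities are exact, and cover can move them in only one direction. Whoever supplies the cover must commit to it without knowing which readings will be compared.

Valech [19] studies one batch of this problem in a catering model. Employees privately take or decline a second doughnut, and a steward hides their choices by serving further doughnuts to standby diners. That paper finds the exact minimum standby roster and leaves the joint analysis of repeated batches open. We treat $T$ batches with the same employees. An auditor reads the stock $k$ times on a schedule chosen in advance, which the steward never learns.

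Fix the privacy parameters for the moment. Known bounded-noise mechanisms give a roster of order $\sqrt k$ if the steward knows the schedule, and of order $\sqrt T$ if the steward protects every closing count [7]. Known lower bounds for $k$ counting queries have order $\sqrt k$ and do not grow with $T$ [18]. We show that the answer for a secret schedule is $\sqrt{k\log(2T/k)}$, provided $3\le k\le T$ and the number of employees is at least a large multiple of $k\log(2T/k)$. Three inspections therefore force an unbounded roster, while two can be met with a constant one. All results assume $0<\epsilon\le1$ and $0<\delta\le(\epsilon/100)^2$.

Secrecy also changes the price of the failure parameter. With enough employees, $k\ge\ln(1/\delta)$ and $T\ge k^{\ln(1/\delta)}$, the optimum is proportional to $\ln(1/\delta)$. The usual dependence for many counting queries is $\sqrt{\ln(1/\delta)}$.

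The reason is that three readings compare the two halves of any interval. The rate of cover must then fluctuate at every time scale. These fluctuations accumulate, and the rate must be high enough to absorb them without becoming negative.

## 2 Setting

### 2.1 Repeated service and inspection

There are $K$ employees and $T$ batches. The input is $d\in\{0,1\}^{K\times T}$, and $q_t=\sum_i d_{it}$ is the demand in batch $t$. After each batch the steward refills the service tray and gives an integer number $U_t\ge0$ of reserve doughnuts to standby diners. With public opening reserve $B$, the servings and closing counts are

$$W_t=q_t+U_t,\qquad R_t=B-\sum_{t'\le t}W_{t'}.$$

We take the reserve to be large enough for the mechanism in use. A mechanism is any randomized map from $d$ to $(U_1,\dots,U_T)$. In particular, it may use individual choices and future demand.

A schedule is a set $\mathcal A\subseteq\{1,\dots,T\}$, and its view is $(R_t)_{t\in\mathcal A}$. The schedule is not an input to the mechanism.

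### 2.2 Privacy objective

Inputs are adjacent if they differ only in the history of one employee. A mechanism is *$k$-private* if the view of every schedule of size at most $k$ is $(\epsilon,\delta)$-differentially private [11]. By averaging, this also covers schedules drawn at random independently of the input and the steward's coins.

We use two standard consequences of the definition. The privacy inequality extends from events to expectations of $[0,1]$-valued functions. Changing $L$ employees gives the parameters

$$\bigl(L\epsilon,\ \delta e^{L\epsilon}/\epsilon\bigr).\tag{1}$$

The minimum roster $H^\star$ is the least $H$ for which some $k$-private mechanism always has $U_t\le H$. The minimum mean cover $M^\star$ is the infimum, over $k$-private mechanisms, of $\max_d\mathbb E[T^{-1}\sum_tU_t]$. The fixed total $W_t=K$ shows that $M^\star\le H^\star\le K$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le(\epsilon/100)^2$, so $\ell=\ln(1/\delta)>9$. For $3\le k\le T$ define

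$$n=\log_2\frac{2T}k,\qquad \sigma=\frac{\sqrt{k\min(k,\ell)}}{\epsilon},\qquad \rho=\min(\ell,\log_kT),\qquad \Lambda=\sigma\sqrt{n\rho}.$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Minimum Cover for Three or More Inspections

### 3.1 A bound at one time scale

We need to know that cover fluctuates even on the rare occasions when its level is low. An ordinary error bound says nothing about rare events. The following tracing lemma lets the algorithm attach a weight to its output, and shows that errors persist under that weight.

**Lemma 1 (Weighted error).** *Suppose that either*

*(i) $m=v=a=1$, or*

*(ii) $v\ge1$, $m$ is an integer with $m\ge72^2v$, and $a=\sqrt{m/v}/72$.*

*For each integer $w\ge m$ there is a distribution on $x\in\{-1,1\}^{w\times m}$ with the following property. Let $z$ be the sum of the rows of $x$. Let an algorithm output $y\in\mathbb R^m$ and $\omega\in[0,1]$, and be $(v,\eta)$-differentially private under replacement of a row. Let $\mathcal F$ be the event that $|y_\nu-z_\nu|\ge a$ for more than $m/2$ coordinates $\nu$. Then*

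$$\mathbb E[\omega\mathbf 1_{\mathcal F}]\ge\tfrac17\bigl(\mathbb E\omega-3\eta-2^{-w}\bigr).$$

*Proof.* In case (i), let the first $\Gamma$ rows equal $1$ and the others equal $-1$. Take $\Pr(\Gamma=j)=2^{-j-1}$ for $0\le j<w$ and $\Pr(\Gamma=w)=2^{-w}$. Increasing $\Gamma$ by one increases $z$ by two, so an output that is accurate at $j$ is inaccurate at $j+1$. Privacy gives

$$\mathbb E[\omega\mathbf 1_{\mathcal F^c}\mid\Gamma=j]\le e\,\mathbb E[\omega\mathbf 1_{\mathcal F}\mid\Gamma=j+1]+\eta\qquad(j<w).$$

Since $\Pr(\Gamma=j)\le2\Pr(\Gamma=j+1)$, summing yields $\mathbb E\omega\le(1+2e)\mathbb E[\omega\mathbf 1_{\mathcal F}]+\eta+2^{-w}$. This proves the claim because $1+2e<7$.

In case (ii), let $x$ be uniform, with rows $x_i$. Let $\phi$ clip each coordinate to $[-3a,3a]$. For fixed sign vectors $\alpha$ and $\beta$, Hoeffding's inequality gives $\Pr(\alpha^{\mathsf T}x\beta>3w\sqrt m)\le e^{-9w/2}$. There are at most $4^w$ such pairs. By convexity, outside an event of probability $e^{-3w}$,

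$$\sum_i|\langle x_i,\phi(y-z)\rangle|\le9aw\sqrt m\le wm/8.$$

At least half the rows then satisfy $\langle x_i,\phi(y-z)\rangle\ge-m/4$. Let $\mathcal E_i$ be the intersection of this last event with $\mathcal F^c$. We obtain

$$\mathbb E[\omega\mathbf 1_{\mathcal F^c}]\le e^{-3w}+\frac2w\sum_i\mathbb E[\omega\mathbf 1_{\mathcal E_i}].$$

Fix $i$. Run the algorithm with row $i$ replaced by an independent uniform row, and call the output $(y',\omega')$. Define $\mathcal E_i'$ from $y'$ and the original matrix $x$. Privacy, applied conditionally on both matrices, gives

$$\mathbb E[\omega\mathbf 1_{\mathcal E_i}]\le e^v\,\mathbb E[\omega'\mathbf 1_{\mathcal E_i'}]+\eta.$$

Condition on $(y',\omega')$ and on the rows other than $x_i$. The vector $\tilde y=y'-\sum_{i'\ne i}x_{i'}$ is then fixed, $x_i$ remains uniform, and $y'-z=\tilde y-x_i$. The event $\mathcal E_i'$ is impossible unless at least $m/2$ coordinates satisfy $|\tilde y_\nu|<a+1$. Note that $a+1\le3a-1$ because $a\ge1$.

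The terms $x_{i\nu}\phi(\tilde y_\nu-x_{i\nu})$ are independent and lie in $[-3a,3a]$. Each has mean $[\phi(\tilde y_\nu-1)-\phi(\tilde y_\nu+1)]/2\le0$, and this mean is $-1$ when $|\tilde y_\nu|\le3a-1$. Whenever $\mathcal E_i'$ is possible, their sum therefore has mean at most $-m/2$. Hoeffding's inequality bounds the conditional probability of $\mathcal E_i'$ by

$$\exp\bigl(-m/(288a^2)\bigr)=e^{-18v}.$$

Since $\mathbb E\omega'=\mathbb E\omega$, we conclude that $\mathbb E[\omega\mathbf 1_{\mathcal F^c}]\le2e^{-17}\mathbb E\omega+2\eta+e^{-3w}$. Hence $\mathbb E[\omega\mathbf 1_{\mathcal F}]\ge\frac23(\mathbb E\omega-3\eta-2^{-w})$. The left side is nonnegative, so the claim follows. ∎

### 3.2 A bound across time scales

We assign a separate group of employees to each time scale. One input distribution then defeats the mechanism at all scales, although each schedule examines only one.

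**Theorem 1 (Lower bound).** *If $3\le k\le T$ and $K\ge Ckn\ell/\epsilon$, then $M^\star\ge c\Lambda$.*

*Proof.* Fix a $k$-private mechanism with finite worst-case mean cover $M$.

*Parameters.* Let $m_0$ be the largest power of two with $2m_0+1\le k$. Then $m_0>k/6$. If $m_0\ge72^2$, set

$$m=m_0,\qquad v=\min(\ell/4,\ m/72^2),\qquad a=\sqrt{m/v}/72.$$

Otherwise $k$ is bounded by an absolute constant, and we set $m=v=a=1$. In both cases Lemma 1 applies and $ck\le m\le(k-1)/2$. Put

$$\gamma=\log_2m,\quad \tau=\lfloor\log_2T\rfloor,\quad N=\tau-\gamma,\quad L=\lfloor v/\epsilon\rfloor,\quad w=\max(m,\lceil2\ell\rceil).$$

From $T/k<2^N\le CT/k$ we get $N\ge1$ and $n/2\le N\le Cn$. We also have $La\ge c\sigma$ and

$$NwL\le Cn\max(k,\ell)\min(k,\ell)/\epsilon=Ckn\ell/\epsilon.$$

The hypothesis on $K$ thus provides $NwL$ employees.

By (1), changing $L$ employees gives parameters $(v,\eta)$ with $\eta=\delta e^v/\epsilon$. Since $\delta/\epsilon\le e^{-\ell/2}/100$ and $v\le\ell/4$, we have $\eta\le e^{-\ell/4}/100$. Also $2^{-w}\le e^{-\ell}\le e^{-\ell/4}/100$. Therefore

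$$3\eta+2^{-w}\le e^{-\ell/4}/25.\tag{2}$$

*The input.* Bisect the first $2^\tau$ batches repeatedly, so that intervals at depth $j$ have length $2^{\tau-j}$. For each of the $N$ depths $j=\gamma,\dots,\tau-1$, draw an independent matrix $x^{(j)}$ from Lemma 1. Assign $L$ employees to each row of each matrix, using no employee twice.

Every interval $Q$ at depth $j-\gamma$ consists of $m$ consecutive intervals $I_1,\dots,I_m$ at depth $j$. In every such $Q$, the employees of row $i$ of $x^{(j)}$ accept throughout the left half of $I_\nu$ if $x^{(j)}_{i\nu}=1$, and throughout its right half otherwise. All remaining choices are refusals.

*The potential.* Let $u_I$ be the average of $U_t$ over an interval $I$. Write the averages on its left and right halves as $u_I+\Delta_I$ and $u_I-\Delta_I$. Choose any $\mu>2M$ and set

$$p=\tfrac14\min\Bigl\{\ell,\ \max\Bigl(1,\frac N{\gamma+1}\Bigr)\Bigr\},\qquad \theta=\frac p\mu,\qquad \Phi_j=\mathbb E\,e^{-\theta u_I}.$$

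The expectation is over the input, the mechanism, and a uniform interval $I$ at depth $j$. Averaging over the two halves gives

$$\Phi_{j+1}-\Phi_j=\mathbb E\bigl[e^{-\theta u_I}(\cosh(\theta\Delta_I)-1)\bigr]\ge\frac{\theta^2}2\,\mathbb E\bigl[e^{-\theta u_I}\Delta_I^2\bigr].\tag{3}$$

The expected average cover on the first $2^\tau$ batches is at most $2M$. Jensen's inequality at the root and $U_t\ge0$ at the leaves now give

$$e^{-\ell/4}\le e^{-p}\le\Phi_0\le\Phi_1\le\dots\le\Phi_\tau\le1.\tag{4}$$

*Growth at one depth.* Fix $j\in\{\gamma,\dots,\tau-1\}$ and an interval $Q$ at depth $j-\gamma$. Condition on all matrices except $x^{(j)}$, and let $z$ be the sum of the rows of $x^{(j)}$. Inspect the stock at the boundaries and midpoints of $I_1,\dots,I_m$. This takes at most $2m+1\le k$ readings and determines the average of $W_t$ on every half.

Subtract the known demand of the other groups. The group at depth $j$ contributes exactly $wL/2$ to the average on $I_\nu$, whatever its matrix. It contributes $Lz_\nu$ to the left average minus the right average. The readings therefore determine

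$$u_{I_\nu}\qquad\text{and}\qquad y_\nu=z_\nu+2\Delta_{I_\nu}/L$$

by formulas that do not involve $x^{(j)}$.

Set $\omega_\nu=e^{-\theta u_{I_\nu}}$. Let $\omega$ be the sum of the $\lceil m/2\rceil$ smallest of these numbers, divided by $m$. The pair $(y,\omega)$ is a $(v,\eta)$-private function of $x^{(j)}$. On the event $\mathcal F$ of Lemma 1, at least $\lceil m/2\rceil$ indices have $|\Delta_{I_\nu}|\ge La/2$. Thus

$$\frac1m\sum_\nu\omega_\nu\Delta_{I_\nu}^2\ge\frac{L^2a^2}4\,\omega\mathbf 1_{\mathcal F}.\tag{5}$$

We next bound $\omega$ from below. Let $\bar\omega$ be the arithmetic mean of the $\omega_\nu$. Their geometric mean is $e^{-\theta u_Q}$. If $m$ is even, the smaller half has arithmetic mean $2\omega$, and the larger half has arithmetic mean at most $2\bar\omega$. The inequality of arithmetic and geometric means, applied to each half, gives $e^{-\theta u_Q}\le2\sqrt{\omega\bar\omega}$. This also holds for $m=1$.

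Now average over $Q$ and remove the conditioning. Since $\mathbb E\bar\omega=\Phi_j$, Cauchy–Schwarz gives $\mathbb E\omega\ge\Phi_{j-\gamma}^2/(4\Phi_j)$. Combining this with Lemma 1, (2), (3) and (5) yields

$$\Phi_{j+1}-\Phi_j\ge\frac{\theta^2L^2a^2}{56}\left(\frac{\Phi_{j-\gamma}^2}{4\Phi_j}-\frac{e^{-\ell/4}}{25}\right).\tag{6}$$

*Summing over depths.* By (4), the increments of $\ln\Phi_j$ are nonnegative and total at most $p$. Each occurs at most $\min(\gamma,N)$ times in the following sum, so

$$\sum_{j=\gamma}^{\tau-1}\ln\frac{\Phi_j}{\Phi_{j-\gamma}}\le p\min(\gamma,N)\le\frac N4.$$

At least $N/2$ of these depths therefore have $\Phi_{j-\gamma}\ge e^{-1/2}\Phi_j$. At each of them, (4) shows that the bracket in (6) is at least $(\frac1{4e}-\frac1{25})\Phi_j\ge\Phi_j/20$. Hence

$$\Phi_{j+1}\ge(1+\kappa)\Phi_j,\qquad \kappa=\theta^2L^2a^2/1120.$$

Using (4) again, $\ln(1+\kappa)\le2p/N\le1/2$, which implies $\kappa\le4p/N$. Substituting $\theta=p/\mu$ gives

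$$\mu^2\ge L^2a^2Np/4480.$$

Finally, $2^{\gamma+1}\le k$ and $2^{\tau+1}>T$, so

$$\max\Bigl(1,\frac N{\gamma+1}\Bigr)\ge\frac{\tau+1}{2(\gamma+1)}\ge\frac12\log_kT.$$

Thus $p\ge\rho/8$ and $\mu\ge c\Lambda$. Letting $\mu$ decrease to $2M$ completes the proof. ∎

### 3.3 A matching mechanism

Adding a separate nonnegative variable for each time scale would cost a factor of $n$. We instead add signed variables, which partly cancel, and pass their sum through a bounded increasing function.

Let $s=\lfloor n\rfloor$. For $0\le j<s$, a *cell* at level $j$ is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with $i\ge0$. Give each cell $I$ an independent variable $\xi_I$ with the logistic density $f(x)=e^{-x}/(1+e^{-x})^2$. This density satisfies $|f'/f|\le1$.

The mechanism has parameters $b\in\{1,\dots,s\}$, $D\ge1$ and $h>0$. Divide the levels into $\lceil s/b\rceil$ *bands* of at most $b$ consecutive levels. For a band $\beta$, let $X_{\beta,t}$ be the sum of $\xi_I$ over the cells of that band that contain $t$. With $\psi(x)=\frac12+\frac1\pi\arctan x$, set

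$$V_t=h\sum_\beta\psi(X_{\beta,t}/D),\qquad U_t=\Bigl\lfloor\sum_{t'\le t}V_{t'}\Bigr\rfloor-\Bigl\lfloor\sum_{t'<t}V_{t'}\Bigr\rfloor.\tag{7}$$

Every outcome satisfies $0\le U_t\le h\lceil s/b\rceil+1$. The steward needs to retain only the $s$ current variables and a running sum.

The privacy proof uses a bound on shifts in terms of the logarithmic derivative of a density.

**Lemma 2 (Shifts).** *Let $Y$ have independent coordinates whose densities $f_i$ are absolutely continuous on $\mathbb R$ with integrable derivatives. For a vector $\lambda$, put $Z=\sum_i\lambda_i(\ln f_i)'(Y_i)$. For every Borel set $S$,*

$$\Pr(Y+\lambda\in S)\le e^\epsilon\Pr(Y\in S)+2\,\mathbb E(|Z|-\epsilon)_+.$$

*Proof.* The joint density has integrable first derivatives, so $P(u)=\Pr(Y+u\lambda\in S)$ is absolutely continuous. For almost every $u$,

$$P'(u)=-\mathbb E[Z\,\mathbf 1_{Y+u\lambda\in S}]\le\epsilon P(u)+\mathbb E(|Z|-\epsilon)_+.$$

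Multiply by $e^{-\epsilon u}$, integrate over $[0,1]$, and use $(e^\epsilon-1)/\epsilon<2$. ∎

We also use two standard moment bounds [20]. Write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, with $r\ge2$. For independent centered variables $Z_i$, symmetrization and Khintchine's inequality give

$$\Bigl\|\sum_iZ_i\Bigr\|_r\le2\sqrt r\,\Bigl\|\sum_iZ_i^2\Bigr\|_{r/2}^{1/2}\le2\sqrt r\,\Bigl(\sum_i\|Z_i\|_r^2\Bigr)^{1/2}.\tag{8}$$

For a sum $X$ of at most $b$ independent logistic variables, Bernstein's inequality gives

$$\|X\|_r\le C(\sqrt{br}+r).\tag{9}$$

**Theorem 2 (Upper bound).** *For $3\le k\le T$ and every $K$,*

$$H^\star\le C\sigma(\sqrt{n\ell}+\ell).$$

*If $T\ge k^\ell$ or $k\ge\ell^{10}$, then $H^\star\le C\Lambda$. Both bounds are attained by mechanisms of the form (7).*

*Proof.* Fix a schedule. The longest cells have length $2^{s-1}>T/(2k)$. Add every multiple of this length up to $T$ to the schedule. This can only enlarge the view. Starting from time zero, consecutive readings now delimit at most $3k$ disjoint windows $J_i$, each of length at most $2^{s-1}$.

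An integer interval of length at least $2^{j+1}-1$ contains an aligned interval of length $2^j$. We can therefore select a cell $I_i\subseteq J_i$ with $|I_i|>|J_i|/4$.

Let $Y_i=\sum_{t\in J_i}V_t$. Demand is integral, so $B-R_t=\lfloor\sum_{t'\le t}(q_{t'}+V_{t'})\rfloor$. The view is thus a fixed function of $Y$ plus the vector of window demands. Changing one employee shifts that vector by some $\lambda$ with $|\lambda_i|\le|J_i|\le4|I_i|$. It suffices to compare $Y$ with $Y+\lambda$ for every such $\lambda$.

*Conditional densities.* Condition on all cell variables except the selected ones. The variable $\xi_{I_i}$ affects no window other than $J_i$. Hence $Y_i=F_i(\xi_{I_i})$ for a smooth, bounded, strictly increasing function $F_i$, and the $Y_i$ are conditionally independent. Let $\beta(i)$ be the band of $I_i$, and define

$$G_i=1+\frac1{|I_i|}\sum_{t\in I_i}\frac{X_{\beta(i),t}^2}{D^2}.$$

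Jensen's inequality and $|\psi''|\le\psi'$ give

$$F_i'=\frac h{\pi D}\sum_{t\in I_i}\frac1{1+X_{\beta(i),t}^2/D^2}\ge\frac{h|I_i|}{\pi DG_i},\qquad |F_i''|\le F_i'.$$

The conditional density of $Y_i$ satisfies $f_i(F_i(\xi))=f(\xi)/F_i'(\xi)$. It tends to zero at both ends of its support, because $f$ decays exponentially and $1/F_i'$ grows at most quadratically. Its logarithmic derivative is $(f'/f-F_i''/F_i')/F_i'$. Consequently $Z_i=\lambda_i(\ln f_i)'(Y_i)$ satisfies

$$|Z_i|\le8\pi DG_i/h.$$

The same estimate shows that $f_i'$ is integrable, since $G_i$ has finite conditional mean. Thus $f_i$ is absolutely continuous on $\mathbb R$, and $Z_i$ has conditional mean zero.

Put $Z=\sum_iZ_i$. We can bound $\|Z\|_\ell$ by applying the first inequality of (8) conditionally and averaging the $\ell$th powers. We can also use $|Z|\le\sqrt{3k}\,(\sum_iZ_i^2)^{1/2}$. The better of the two bounds gives

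$$\|Z\|_\ell\le C\sqrt{\min(k,\ell)}\;\frac Dh\,\Bigl\|\sum_iG_i^2\Bigr\|_\ell^{1/2}.$$

Suppose that $b$ and $D$ are chosen so that, for every schedule,

$$\Bigl\|\sum_iG_i^2\Bigr\|_\ell\le Ck.\tag{10}$$

Taking $h=C\sigma D$ with a large enough constant makes $\|Z\|_\ell\le\epsilon/(2e)$. Apply Lemma 2 conditionally and average. The additive term is at most

$$2\,\mathbb E|Z|^\ell/\epsilon^{\ell-1}\le2\epsilon(2e)^{-\ell}\le\delta.$$

The mechanism is then $k$-private, with a roster of at most $C\sigma Ds/b$.

It remains to establish (10). By (9) and the triangle inequality,

$$\|G_i^2\|_r\le C\Bigl(1+\frac{br+r^2}{D^2}\Bigr)^2\qquad(r\ge2).\tag{11}$$

*One band.* Take $b=s$ and $D=\sqrt{s\ell}+\ell$. Then (11) gives $\|G_i^2\|_\ell\le C$, and the triangle inequality gives (10). This proves the first bound. If $T\ge k^\ell$, then $\rho=\ell$ and $n\ge\ell$, so that bound is at most $C\Lambda$.

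*Several bands.* Suppose that $k\ge\ell^{10}$ and $T<k^\ell$, so $\rho=\log_kT$. Take

$$b=\min\bigl(s,\lceil\tfrac1{10}\log_2k\rceil\bigr),\qquad D=\sqrt b.$$

Now (11) gives $\|G_i^2\|_r\le Cr^4$.

Place two indices in the same class if their selected cells belong to the same band and lie in the same cell at that band's top level. The variables $G_i$ in different classes depend on disjoint sets of cell variables, so the class sums of $G_i^2$ are independent. The selected cells are disjoint, so a class has at most $2^{b-1}\le k^{1/10}$ members. The squared class sizes therefore total at most $3k^{11/10}$. Applying (8) to the centered class sums gives

$$\Bigl\|\sum_iG_i^2\Bigr\|_\ell\le Ck+C\ell^{9/2}k^{11/20}\le Ck.$$

This is (10). Since $s/b\le10\log_kT$, the roster is at most $C\sigma\sqrt{s\cdot(s/b)}\le C\Lambda$. ∎

### 3.4 Roster and consumption

**Corollary 3 (Minimum cover).** *Let $3\le k\le T$ and $K\ge Ckn\ell/\epsilon$. Then*

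$$c\Lambda\le M^\star\le H^\star\le C\ell\Lambda.$$

*In particular, at fixed $\epsilon$ and $\delta$, both resources are $\Theta(\sqrt{k\log(2T/k)})$. If $T\ge k^\ell$ or $k\ge\ell^{10}$, both are $\Theta(\Lambda)$ with absolute constants.*

*Proof.* Combine Theorems 1 and 2, using $n\ge1$ and $1\le\rho\le\ell$. ∎

Once $T\ge\ell^{10\ell}$, every $k$ satisfies one of the last two conditions. In the range where the bounds match, a steward who knows all future demand and has unlimited staff saves at most a constant factor in worst-case expected standby servings. The mechanism (7) with roster $H$ needs an opening reserve of at most $T(K+H)$.

The factor $\rho$ measures the value of clustering inspections. A low cover rate inherited from long time scales affects all the readings in a short period at once. There are about $\log_kT$ ranges of scales wide enough to hold $k$ readings. The factor grows with the number of these ranges until it reaches $\ell$.

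## 4 Comparison with Baselines

Dagan and Kur [7, Theorem 1.1] answer $j$ sensitivity-one queries with independent noise bounded by $C\sqrt{j\ell}/\epsilon$. Their theorem assumes $\epsilon\le1$ and $\exp(-j/(\log^2j\,(\log\log j)^4))\le\delta\le1/2$. Shifting this noise to be nonnegative gives two baselines.

*Known schedule* uses one noise value as the constant rate on each gap between inspections, rounded as in (7). Here $j=k$. *Independent batches* uses a new value in every batch. Here $j=T$.

The second baseline cannot be improved by changing the noise law. Suppose the $U_t\in[0,H]$ are independent of each other and of demand. By Chebyshev's inequality, their sum is at distance less than $T/2$ from its mean with probability at least $1-H^2/T$. An employee who always accepts shifts the final count by $T$. One inspection therefore requires $1-H^2/T\le eH^2/T+\delta$, and hence $H\ge\sqrt T/2$.

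Table 1: Roster size at fixed $\epsilon$ and $\delta$. The last row assumes the population bound of Theorem 1.

| Schedule | Mechanisms allowed | Roster |
|---|---|---|
| Known, $k$ inspections | All | $O(\sqrt k)$ |
| Secret, $k\ge1$ | Cover independent across batches and of demand | $\Theta(\sqrt T)$ |
| Secret, $k\le2$ | All | $\Theta(1)$ |
| Secret, $3\le k\le T$ | All | $\Theta(\sqrt{k\log(2T/k)})$ |

## 5 Auditing at Most Twice

The lower bound used one reading to mark the start of an interval and two more to measure its halves. With only two readings, one window must begin at the opening count. This removes the dependence on $T$.

**Proposition 4.** *For $k\in\{1,2\}$ and all $K,T\ge1$, both $M^\star$ and $H^\star$ are $\Theta(\min(K,\ell/\epsilon))$ with absolute constants.*

*Proof.* The lower bound uses the impossible-event argument of [19]. Let $L=\min(K,\lfloor\ell/(2\epsilon)\rfloor)$ and inspect after batch $T$. If $L$ employees always accept, a total below $LT$ is impossible. By (1), when everyone declines, such a total has probability at most $\delta e^{\ell/2}/\epsilon\le1/100$. Thus $M^\star\ge0.99L$.

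For the upper bound, recall that $H^\star\le K$. Put $H=64(\ell+1)/\epsilon$, and draw independent $\zeta_0,\zeta_1,\dots$ on $[0,H]$ with density proportional to $\exp(-\epsilon|x-H/2|/32)$. A shift of at most $16$ changes this density by a factor of at most $e^{\epsilon/2}$ on the common support. The mass outside the common support is at most

$$\frac{\epsilon\,e^{-(\ell+1)+\epsilon/2}}{4(1-e^{-(\ell+1)})}\le\frac\delta2.$$

Set $V_t=\zeta_j$ throughout the epoch $2^j\le t<2^{j+1}$, and round as in (7).

Consider readings at $t_1<t_2$. The first window contains a complete epoch of length greater than $t_1/4$. Some epoch covers at least a third of the second window. Indeed, if that window meets three or more epochs, the next to last is complete and is longer than all earlier epochs together.

A change of one employee can now be reproduced by shifting two variables. A shift of at most $3$ in the second chosen epoch reproduces the change in the second window. It alters the sum on the first window by at most $3t_1$. The remaining discrepancy there is at most $4t_1$, and a shift of at most $16$ in the first chosen epoch removes it without affecting the second window. Basic composition [11] gives $(\epsilon,\delta)$-privacy. A single reading needs only the last shift. ∎

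## 6 Related Work and Scope

The service model and its two resources are due to Valech [19]. Nonnegative padding is also studied by Case, Honaker and Movahedi [5], by Xiao et al. [21], and by Feldman, McMillan and Talwar [13]. Section 5 uses truncated Laplace noise [14].

Steinke and Ullman [18], Dagan and Kur [7], and Ghazi, Kumar and Manurangsi [15] give optimal error rates for many counting queries known to the mechanism. At $k=T\ge\ell^{10}$, Corollary 3 recovers their rate. Its dependence on the horizon for $k<T$ is the new part. Lemma 1 adapts fingerprinting and tracing arguments [3, 12] to a weight chosen by the algorithm. Replicating rows to obtain the dependence on $\epsilon$ and $\delta$ follows [18]. Analyzing privacy through the logarithmic derivative of the noise density also appears in [7, 8].

Noise on dyadic intervals originates in continual counting [6, 9]. The recent lower bounds for that problem [2, 17] also accumulate evidence over the levels of a tree, in the case of [17] with an exponential moment. They concern the error of a running total when one event is protected. Here an entire history is protected, only $k$ totals are seen, and the cost is the rate of nonnegative cover. Our potential argument is a quantitative use of the classical fact that a nonnegative martingale cannot have a large square function [4].

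The distinction between announced and unannounced intrusions comes from pan-privacy [10]. There the intruder sees the algorithm's whole state, and for pure privacy two intrusions already reduce the model to sequentially interactive local privacy [1]. Repeated intrusions on a user's device are studied in [16]. Our auditor sees only the stock. The steward's private memory is what permits correlated cover.

Three restrictions remain. The upper bounds do not cover an auditor who chooses later inspection times from earlier readings, although the lower bounds do. Theorem 1 needs a population bound. Some such bound is necessary because $H^\star\le K$, but we have not determined the optimum for smaller offices. When both $k<\ell^{10}$ and $T<k^\ell$, our bounds leave a gap of at most $O(\ell)$. We also do not minimize the opening reserve. Capping each batch at $K$, as in [19], is no longer a post-processing of the view.

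## 7 Conclusion

Exact stock counts can protect entire histories against a secret, preselected schedule with far less cover than independent batches require. For two inspections, the cost per batch does not grow with the horizon. From the third inspection onward, a sufficiently large office must vary its cover at every time scale. At fixed privacy parameters, the resulting cost is $\Theta(\sqrt{k\log(2T/k)})$ standby servings per batch.
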